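# Beyond Oblivious Dispatching: Order-Optimal Delay for Every Domain Size under Approximate Temporal Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Temporal local differential privacy (TLDP) hides the exchange of two values at most $k$ timestamps apart. The Threshold mechanism of Ye et al. releases every value once, with a mean delay linear in $k$ at any fixed budget. We observe that its guarantee concerns dispatching probabilities only, and that no lossless mechanism satisfies pure TLDP. We then determine, up to absolute constant factors, the least worst-case mean delay of lossless $(\epsilon,\delta)$-TLDP release with one output per timestamp. The result covers every $k$, every domain size $d\ge2$, and all $0<\epsilon\le1$ and $0<\delta\le e^{-4}\epsilon$. It has three regimes, each attained by an online mechanism whose maximum delay is also of optimal order. For fixed finite $d$, fixed $\epsilon\le 1$ and $\delta=k^{-\Theta(1)}$, the optimal mean delay is $\Theta(\log^2k)$, while every mechanism whose schedule ignores the values needs $\Omega(k\log k)$.**

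***Index Terms*—Local differential privacy; time series; temporal perturbation; lower bounds**

## I. Introduction

Some time series are useful only when their values are exact, although what is sensitive is when each value occurred. For such data, Ye, Hu, Li, Meng, Zheng and Yan [1] introduced TLDP. Their main result [1, Theorem 4.3] is a privacy guarantee for the Threshold mechanism, which neither drops nor repeats a value and leaves only finitely many timestamps empty. Its mean delay is $k-c_0$, where $c_0$ is the threshold. The later switch mechanisms [2] use an approximate version of TLDP and support more parameter settings.

These mechanisms are **oblivious**: they choose when to release each entry without reading it. This can be very wasteful.

*Example (Occupancy Sensing).* A sensor reports "occupied" or "vacant" every second, and its owner wants to hide exchanges within a day. An oblivious mechanism treats every reading as unique, so it must hold readings for a time comparable to a day or longer. Yet an exchange alters the running count of each value by at most one. A mechanism that reads the values only has to hide that small change.

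We determine how much delay can be saved in this way. Our contributions are as follows.

- We show that lossless release requires $\delta>0$, and that oblivious mechanisms have mean delay $\Omega(k\lambda)$, where $\lambda=\epsilon^{-1}\ln(\epsilon/\delta)$. Here and below, $0<\epsilon\le1$ and $0<\delta\le e^{-4}\epsilon$.
- We design the online, lossless Certified Queue mechanism and prove $(\epsilon,\delta)$-TLDP for its entire output. On a domain of size $d$, its mean delay is $O(d\lambda)$ times a polylogarithm of $k$ for $d\le k/\lambda$. It is $O(\sqrt{dk\lambda})$ for intermediate $d$ and $O(k\lambda)$ for $d\ge k\lambda$.
- We prove matching lower bounds in all three regimes, including the logarithmic factors.

The constants are large and have not been optimized, so the improvement in delay is asymptotic in $k$.

Section II gives the model and the main theorem. Section III treats oblivious mechanisms. Section IV presents our mechanism, and Section V proves its optimality. Sections VI and VII discuss related work and conclude.

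## II. Preliminaries and Problem Definition

### A. Temporal Local Differential Privacy

A time series is a sequence $S=(S_1,S_2,\dots)$ over a known domain $V\subseteq\mathbb R$ of size $d\in\{2,3,\dots,\infty\}$. A mechanism outputs $R=(R_1,R_2,\dots)$ over $V\cup\{\bot\}$, where $\bot$ marks an empty timestamp. As in [1], two series are *neighbors* if one results from the other by exchanging two entries at distance at most $k$. We call this a *swap*.

*Definition 2.1:* (**TLDP**) A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-TLDP if, for all neighbors $S,S'$ and all events $E$,
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta .$$

The definitions in [1], [2] are written for single outputs. We use the standard form for events, since a single infinite output may have probability zero.

If $S$ and $S'$ are at most $g$ swaps apart, iteration gives *group privacy*:
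$$\Pr[\mathcal A(S)\in E]\le e^{g\epsilon}\Pr[\mathcal A(S')\in E]+\delta_g,\qquad \delta_g=\delta\sum_{l=0}^{g-1}e^{l\epsilon}\le\frac\delta\epsilon e^{g\epsilon}.\tag{1}$$

### B. Cost of a Released Time Series

Let $N_v(t)$ and $Y_v(t)$ count the occurrences of $v$ among the first $t$ entries of $S$ and $R$, respectively. Both are zero for $t\le0$.

*Definition 2.2:* A mechanism is **faithful** if, on every input, almost surely $Y_v(t)\le N_v(t)$ for all $v$ and $t$. Match the $j$-th occurrence of each value in $S$ with its $j$-th occurrence in $R$. This assigns to $S_i$ a release time $\rho(i)\ge i$, with $\rho(i)=\infty$ if there is no match. A faithful mechanism is **lossless** if almost surely every $\rho(i)$ is finite and only finitely many outputs are empty. A mechanism is **online** if $R_t$ depends only on $S_1,\dots,S_t$ and its randomness.

The Threshold mechanism is online and lossless. Unlike [1], we do not count a value as missing when it waits $k$ or more timestamps, because Theorem 3.1 shows that such waits are unavoidable. Taking the unit cost of delay to be 1, the **delay cost** of a faithful mechanism is
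$$C(\mathcal A)=\sup_S\ \limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathbb E[\rho(i)-i].$$

The *backlog* $B(t)=\sum_v(N_v(t)-Y_v(t))$ is the number of values waiting after timestamp $t$.

*Lemma 2.3:* For a faithful mechanism, $\mathbb E[B(t)]\le C(\mathcal A)$ for every input and every $t$.

*Proof:* $B(t)$ equals the number of empty outputs up to $t$, so it is nondecreasing. It also equals $|\{i:i\le t<\rho(i)\}|$. Hence
$$(T-t+1)B(t)\le\sum_{t'\le T}B(t')\le\sum_{i\le T}(\rho(i)-i).$$
Take expectations, divide by $T$, and let $T\to\infty$. ∎

### C. Main Result

Unless stated otherwise, we assume and write
$$0<\epsilon\le1,\qquad 0<\delta\le e^{-4}\epsilon,\qquad L=\ln(\epsilon/\delta)\ge4,\qquad\lambda=L/\epsilon.\tag{2}$$
For $d\le k/\lambda$, put $h=1+\log_2\frac{k}{d\lambda}$. Define
$$\Phi=\begin{cases}\dfrac d\epsilon\left(L+h^{3/2}\min\{h,L\}^{1/2}\right),& d\le k/\lambda\quad\text{(small domain)},\\[2mm] \sqrt{dk\lambda},& k/\lambda<d<k\lambda\quad\text{(medium domain)},\\[1mm] k\lambda,& d\ge k\lambda\quad\text{(large domain)}.\end{cases}$$

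*Theorem 2.4:* (**Optimal Delay**) Under (2), the following hold for all $k\ge1$ and $d\ge2$, with absolute implied constants.

1) There is an online lossless $(\epsilon,\delta)$-TLDP mechanism with delay cost $O(\Phi)$ that never delays a value by more than $O(k\lambda)$.
2) Every faithful $(\epsilon,\delta)$-TLDP mechanism, online or not, has delay cost $\Omega(\Phi)$. On some input, it delays a value by at least $k\lambda/2$ with probability above $1/2$.

For fixed finite $d$ and fixed $\epsilon$, the optimal cost is therefore $\Theta(\log^{3/2}k)$ when $\delta$ is fixed, and $\Theta(\log^2k)$ when $\delta=k^{-\Theta(1)}$. The mechanism for $\epsilon=1$ also serves every larger budget, but we make no optimality claim there.

## III. Baseline Approach: Oblivious Dispatching

A mechanism is *oblivious* if it draws an injective schedule $\pi$ with $\pi(i)\ge i$, independently of $S$, sets $R_{\pi(i)}=S_i$, and leaves all other outputs empty. Call two values of the domain 0 and 1. Let $S^{(i)}$ have a 1 at timestamp $i$ and 0 elsewhere.

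*Theorem 3.1:* Let $\mathcal A$ be faithful and $(\epsilon,\delta)$-TLDP, for any $\epsilon>0$ and $\delta\ge0$. On input $S^{(i)}$, for every integer $g\ge1$,
$$\Pr[\rho(i)<i+gk]\le\delta_g.\tag{3}$$
Consequently:

1) If $\delta=0$, then $\mathcal A$ is not lossless.
2) Under (2), $\rho(i)-i\ge k\lambda/2$ with probability above $1/2$.
3) Under (2), if $\mathcal A$ is oblivious, then $C(\mathcal A)\ge k\lambda/4$.

*Proof:* The series $S^{(i+gk)}$ is $g$ swaps from $S^{(i)}$, and on it a faithful mechanism cannot output 1 before timestamp $i+gk$. So (1) gives (3). Letting $g\to\infty$ proves 1).

For 2), take $g=\lfloor(L-1)/\epsilon\rfloor\ge\lambda/2$. Then $\delta_g\le e^{g\epsilon-L}\le1/e$.

For 3), note that $\pi(i)=\rho(i)$ on $S^{(i)}$, and that the law of $\pi$ does not depend on the input. With the same $g$, every $i\le gk$ has $\pi(i)>gk$ with probability above $1/2$. Thus $\mathbb E[B(gk)]\ge gk/2$, and Lemma 2.3 applies. ∎

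The Threshold mechanism releases every value within $k-1$ timestamps. By (3) with $g=1$, it does not satisfy Definition 2.1 for any $\delta<1$. Theorem 4.3 of [1] should therefore be read as the condition from which it is derived there: any two dispatching probabilities $p_0,\dots,p_{k-1}$ have ratio at most $e^{\epsilon/2}$.

Even that condition forces linear delay. It implies $p_j\ge e^{-\epsilon/2}/k$, so $\sum_jjp_j\ge e^{-\epsilon/2}(k-1)/2$. Table I compares the guarantees.

**TABLE I.** Delay cost for fixed finite $d$, fixed $\epsilon\le1$ and $\delta=k^{-\Theta(1)}$

| Mechanism | Guarantee | Delay cost |
|---|---|---|
| Threshold [1], at any fixed budget it supports | Ratio of dispatching probabilities | $\Theta(k)$ |
| Any oblivious mechanism | $(\epsilon,\delta)$-TLDP | $\Omega(k\log k)$ |
| Certified Queue | $(\epsilon,\delta)$-TLDP | $O(\log^2k)$ |
| Any faithful mechanism | $(\epsilon,\delta)$-TLDP | $\Omega(\log^2k)$ |

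## IV. Certified Queue Mechanism

### A. Motivation

A swap changes only two of the functions $N_v$, each by one and on at most $k$ consecutive timestamps. We exploit this by privately computing *certificates*, which are integers that never exceed the current count of a value. A copy of a value may be released once it is certified, so the output is a function of the certificates alone.

For small domains, a binary tree counter [3], [4] supplies accurate certificates. For larger domains, we instead average $N_v$ over $\tau\ge k$ timestamps, which lowers the sensitivity to $k/\tau$. The total shortfall is then of order $\tau+dk\lambda/\tau$, and balancing the two terms gives $\sqrt{dk\lambda}$. When $\tau$ is of order $k\lambda$, the noise is smaller than one. Rounding up then certifies even a value that occurs only once, which yields a deadline.

### B. Perturbation Protocol

*1) Bounded noise:* The series is infinite, so we need noise that is bounded with certainty. For an integer $H\ge1$, set
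$$p=2^H-1,\quad\eta=\frac\epsilon{16},\quad\gamma=\frac{e^{-L}}4,\quad\alpha=\frac{12H^{3/2}\min\{H,L\}^{1/2}}\eta,\quad A_H=2\alpha+\frac{2(L+2)}\eta .$$
In particular, $32\lambda\le A_1\le144\lambda$.

Give each dyadic interval $I=(j2^l,(j+1)2^l]\subseteq\{1,\dots,p\}$ an independent centered variable $\zeta_I$. If $H\le L$, it is Laplace with scale $2H/\eta$. Otherwise, it is Gaussian with variance $\sigma^2=32HL/\eta^2$.

The binary expansion of $y$ partitions $\{1,\dots,y\}$ into at most $H$ dyadic intervals. Let $Z_y$ be the sum of their variables. Accept $Z=(Z_1,\dots,Z_p)$ with probability
$$\omega(Z)=\left(e^{-\eta(\|Z\|_\infty-\alpha)_+}-\gamma\right)_+,$$
and resample until acceptance. The accepted vector $\tilde Z$ satisfies $\|\tilde Z\|_\infty<\alpha+\eta^{-1}\ln(1/\gamma)<A_H/2$. Adding $A_H/2$ to every coordinate gives a distribution $\mathcal D_H$ on $(0,A_H)^p$.

*2) Counters:* Each counter divides time into consecutive *frames* of length at least $k$. It uses independent noise for every frame and every value $v$.

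- $\mathrm{Avg}(\tau)$ has frames of length $\tau$. At the end of a frame $F$, it draws $\xi\sim\mathcal D_1$, computes $Q=\frac1k\sum_{t\in F}N_v(t)-\xi$, and issues the certificate $\lceil kQ/\tau\rceil$.
- $\mathrm{Tree}(b,H)$ has frames made of $2^H-1$ cells of length $b$. It draws $\xi\sim\mathcal D_H$ when a frame starts. At the last timestamp $t$ of the $y$-th cell, it computes $Q_y=N_v(t)-\xi_y$ and issues $\lceil Q_y\rceil$.

*3) Overall algorithm:* We always run $\mathrm{Avg}(\tau^*)$ with $\tau^*=\lceil kA_1\rceil$. Table II specifies a second counter and a start-up time $m$. The frames are long enough, since $(2^H-1)b\ge2k-d\lambda\ge k$ in the first row and $\tau\ge k$ in the second.

**TABLE II.** Parameters

| Domain | Second counter | $m$ |
|---|---|---|
| Small | $\mathrm{Tree}(b,H)$ with $b=\lceil d\lambda\rceil$, $H=\lceil h\rceil$ | $b+\lceil dA_H\rceil$ |
| Medium | $\mathrm{Avg}(\tau)$ with $\tau=\lceil\sqrt{dk\lambda}\rceil$ | $2\tau+\lceil dkA_1/\tau\rceil$ |
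| Large | None | $2\tau^*$ |

**Algorithm 1** Certified Queue mechanism

Start with an empty first-in-first-out queue and $K_v(0)=0$ for all $v$. At each timestamp $t$:

1. Pass $S_t$ to the counters.
2. Let $K_v(t)$ be the maximum of $K_v(t-1)$ and the certificates issued for $v$ at $t$.
3. In increasing order of $v$, append $K_v(t)-K_v(t-1)$ copies of $v$ to the queue.
4. If $t\le m$, output $\bot$. Otherwise, remove and output the head of the queue.

For a value not yet seen, $\mathrm{Avg}(\tau^*)$ issues $\lceil-k\xi/\tau^*\rceil=0$ whatever the noise. In the large-domain case, therefore, only values that have occurred need to be processed, and $V$ may be infinite.

### C. Privacy Analysis

*Lemma 4.1:* Each trial of the sampler accepts with probability at least $0.49$. Moreover, let $a=c\mathbf 1_J$, where $|c|\le1$ and $J\subseteq\{1,\dots,p\}$ is an interval. For $\xi\sim\mathcal D_H$ and every event $E$,
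$$\Pr[\xi+a\in E]\le e^{\epsilon/8}\Pr[\xi\in E]+\delta/8 .$$

*Proof:* **Acceptance.** In the Laplace case, $\mathbb E[e^{\eta\zeta_I/(4H)}]=4/3$. Markov's inequality and a union bound give
$$\Pr[\|Z\|_\infty>\alpha]\le2^{H+1}(4/3)^He^{-3H}\le1/2 .$$
In the Gaussian case, the same probability is at most $2^{H+1}e^{-\alpha^2/(2H\sigma^2)}=2^{H+1}e^{-9H/4}\le1/2$. Hence $\kappa:=\mathbb E[\omega(Z)]\ge(1-\gamma)/2\ge0.49$.

**Before rejection.** Adding 1 to $\zeta_I$ for all $I\ni x$ adds $\mathbf 1\{y\ge x\}$ to $Z_y$. There are at most $H$ such intervals, and $\mathbf 1_J$ is a difference of two such steps. So $Z+a$ is obtained by shifting $\zeta$ by a vector $w$ with $\|w\|_1\le2H$ and $\|w\|_2^2\le2H$. We claim that every measurable $f$ with values in $[0,1]$ satisfies
$$\mathbb E f(Z+a)\le e^\eta\,\mathbb Ef(Z)+\eta\gamma.\tag{4}$$

In the Laplace case, the density ratio is at most $e^\eta$. In the Gaussian case, assume $w\neq0$ and let $\mu=\|w\|_2/\sigma\le\eta/(4\sqrt L)$. Under the shifted law, the log-likelihood ratio is $\Lambda=\mu^2/2+\mu G$ with $G$ standard normal. The additive term in (4) is then at most
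$$\mathbb E(1-e^{\eta-\Lambda})_+\le\mathbb E(\mu G-\eta/2)_+\le\mu e^{-\eta^2/(8\mu^2)}\le\tfrac\eta8e^{-2L}\le\eta\gamma .$$

**After rejection.** Since $\|a\|_\infty\le1$, we have $\omega(z)\le e^\eta\omega(z+a)+(e^\eta-1)\gamma$ for all $z$. Applying this and then (4) with $f=\mathbf 1_E\,\omega$,
$$\begin{aligned}\kappa\Pr[\tilde Z+a\in E]&=\mathbb E[\mathbf 1_E(Z+a)\,\omega(Z)]\\&\le e^\eta\,\mathbb Ef(Z+a)+(e^\eta-1)\gamma\\&\le e^{2\eta}\kappa\Pr[\tilde Z\in E]+3\eta\gamma .\end{aligned}$$
Finally, $2\eta=\epsilon/8$ and $3\eta\gamma/\kappa=3\delta/(64\kappa)\le\delta/8$. ∎

*Theorem 4.2:* (**TLDP Guarantee**) Under (2), Algorithm 1 satisfies $(\epsilon,\delta)$-TLDP.

*Proof:* Suppose $S'$ is obtained by exchanging $S_i=u$ and $S_j=w\ne u$, where $0<j-i\le k$. Then $N_u$ decreases by one on $[i,j)$ and $N_w$ increases by one there. No other count changes. The interval $[i,j)$ meets at most two frames of each counter.

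Group the quantities $Q$ into blocks, one for each counter, value and frame. If $V$ is infinite, it suffices to consider the countably many values occurring in $S$, which are also those occurring in $S'$. The blocks are independent, and at most $2\cdot2\cdot2=8$ of them have different laws under $S$ and $S'$.

An affected block of Avg is shifted by at most $(j-i)/k\le1$. An affected block of Tree is shifted by plus or minus the indicator of an interval. By Lemma 4.1, each is $(\epsilon/8,\delta/8)$-indistinguishable in both directions. Basic composition gives $(\epsilon,\delta)$ for all blocks together, and $R$ is the same function of the blocks under both inputs. ∎

### D. Cost Analysis

*Lemma 4.3:* For every input, every outcome of the noise, and all $v$ and $t$,
$$N_v(t-2\tau^*)\le K_v(t)\le N_v(t),\qquad\sum_vK_v(t)\ge t-m .$$

*Proof:* The average of $N_v$ over the $q$-th frame of $\mathrm{Avg}(\tau)$ lies between $N_v((q-1)\tau)$ and $N_v(q\tau)$. Since $0<\xi<A_1$ and counts are integers, the certificate $c$ satisfies
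$$N_v((q-1)\tau)-kA_1/\tau<c\le N_v(q\tau).$$
Take $q=\lfloor t/\tau\rfloor$, or use $K_v\ge0$ if $t<\tau$. Whenever $\mathrm{Avg}(\tau)$ is run, we obtain
$$K_v(t)>N_v(t-2\tau)-kA_1/\tau.\tag{5}$$
Likewise, a certificate issued by Tree at time $t'$ lies in $(N_v(t')-A_H,N_v(t')]$. Whenever Tree is run, we obtain
$$K_v(t)>N_v(t-b)-A_H.\tag{6}$$

No certificate exceeds the count at its time of issue, so $K_v(t)\le N_v(t)$. Since $kA_1/\tau^*\le1$, inequality (5) and integrality give $K_v(t)\ge N_v(t-2\tau^*)$.

For the last claim, sum over $v$. Use (6) for small domains, (5) for medium domains, and $K_v(t)\ge N_v(t-2\tau^*)$ for large domains. ∎

*Theorem 4.4:* Under (2), Algorithm 1 is online and lossless, and its only empty outputs are the first $m$. Its delay cost is $m=O(\Phi)$. Every delay is at most $W=2\tau^*+m=O(k\lambda)$.

*Proof:* The algorithm is online by construction. By timestamp $t>m$, at least $t-m$ entries have joined the queue, while only $t-m-1$ have previously left. So Step 4 always finds an entry. Faithfulness follows from $Y_v(t)\le K_v(t)\le N_v(t)$.

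Let $S_i$ be the $j$-th occurrence of $v$. By Lemma 4.3, the $j$-th copy of $v$ joins the queue by time $i+2\tau^*$. At most $i+2\tau^*$ entries have joined by then, and the $l$-th entry to join is released at time $l+m$. Hence $\rho(i)\le i+W$.

It follows that $\sum_{i\le T}(\rho(i)-i)\le\sum_{t\le T+W}B(t)\le m(T+W)$. Together with Lemma 2.3, this shows that the cost equals $m$.

Table II gives $m=O(\Phi)$. For medium and large domains, $\Phi\le k\lambda$. For small domains, $\Phi\le d\lambda(1+h^{3/2})=2^{1-h}k(1+h^{3/2})=O(k)$. Thus $W=O(k\lambda)$. ∎

Theorems 4.2 and 4.4 prove part 1) of Theorem 2.4. By Markov's inequality, the long-run fraction of values that overrun the window of [1] is at most $m/k$. In the setting of Table I, this is $O(k^{-1}\log^2k)$.

## V. Optimality of the Delay Cost

Throughout this section, $\mathcal A$ is faithful and $(\epsilon,\delta)$-TLDP, and (2) holds.

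### A. Postponing One Value

*Theorem 5.1:* $C(\mathcal A)\ge\frac1{36}\min\{d\lambda,\sqrt{dk\lambda},k\lambda\}$.

*Proof:* Let $M$ be the minimum and put $t=\max\{1,\lfloor M/9\rfloor\}\ge M/18$. Reserve one value as a filler. Let $S$ cycle through $\min\{d-1,t\}$ other values during its first $t$ timestamps, and equal the filler afterwards. Each of these values occurs at most $1+2t/d$ times.

Fix one of them, $v$. Form $S'$ by exchanging each occurrence of $v$ with the filler $t$ timestamps later. One such exchange is a product of at most $2\lceil t/k\rceil-1\le1+2t/k$ swaps: move one entry forward in steps of length at most $k$, then move the other back through the same intermediate positions.

If $t=1$, then $S'$ is one swap from $S$. Otherwise $t\le M/9$, and the number of swaps is
$$g\le\left(1+\frac{2t}d\right)\left(1+\frac{2t}k\right)\le1+\left(\frac29+\frac29+\frac4{81}\right)\lambda\le1+\frac\lambda2 .$$
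In both cases $g\epsilon\le1+L/2\le L-1$, so $\delta_g\le1/e$.

On $S'$, faithfulness forces $Y_v(t)=0$. By (1), $Y_v(t)=0$ has probability at least $1-1/e$ on $S$. Summing over $v$ gives $\mathbb E[B(t)]\ge t/2$, and Lemma 2.3 completes the proof. ∎

This settles medium and large domains, and gives the term $dL/\epsilon$ for small ones.

### B. The Logarithmic Term

The remaining term resembles the error of private continual counting, whose maximum and squared errors were determined in [5], [6]. Those bounds do not add up over the $d$ values in the way we need, because different values may have their large errors at different times. We need a lower bound on the *time average* of an error that is never negative.

We follow the four-ary tree argument of Harrison and Leeman [6], including their random input, clipped martingale score and use of group privacy. Our modification is to compare subtrees through their minima, so that the telescoping sum is bounded by the mean.

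Let $n=4^H$. For $x\in\{0,\dots,n-1\}$, write $x_1,\dots,x_H$ for its base-4 digits, most significant first. The indices sharing the first $\ell-1$ digits of $x$ form an interval $I$, with consecutive quarters $I^0,I^1,I^2,I^3$. For $z\in\mathbb R^n$, define
$$U_\ell(x,z)=\min_{I^3}z-\min_{I^1}z .$$
Fix $s,r>0$, and let $\psi(u)$ be $u/(s+r)$ clipped to $[-1,1]$. Define the score
$$F(x,z)=\sum_{\ell=1}^H\left(\mathbf 1\{x_\ell=2\}-\mathbf 1\{x_\ell=0\}\right)\psi(U_\ell(x,z)).$$
Let $a_x\in\mathbb R^n$ be the step vector $a_x(y)=\mathbf 1\{y\ge x\}$.

*Lemma 5.2:* Fix $z$ and let $x$ be uniform.

1) If $z\ge0$, then $\mathbb E_x\sum_\ell|U_\ell(x,z)|\le\frac4n\sum_yz_y$.
2) For $\theta>0$, each of the events $F(x,z)\ge\theta$ and $F(x,z)\le-\theta$ has probability at most $e^{-\theta^2/(2H)}$.
3) For every $x$,
$$F(x,z+ra_x)\ge F(x,z)+\frac r{s+r}\,\bigl|\{\ell:x_\ell=2,\ |U_\ell(x,z)|\le s\}\bigr| .$$

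*Proof:* 1) Every quarter of $I$ has minimum at least $\min_Iz$, and one of $I^1,I^3$ has minimum at least $\min_Iz+|U_\ell|$. Therefore
$$\frac14\sum_{j=0}^3\min_{I^j}z-\min_Iz\ge\frac14|U_\ell| .$$
Average over $x$ and sum over $\ell$. The left side telescopes to $\frac1n\sum_yz_y-\min z$, and $\min z\ge0$.

2) $U_\ell$ depends on $x$ only through $x_1,\dots,x_{\ell-1}$. So the terms of $F$ are martingale differences bounded by 1, and Azuma's inequality applies.

3) If $x_\ell=0$, adding $ra_x$ raises both minima by $r$, and $U_\ell$ is unchanged. If $x_\ell=2$, it raises only the minimum over $I^3$, so $U_\ell$ increases by $r$. In that case $\psi(U_\ell)$ does not decrease, and it increases by $r/(s+r)$ when $|U_\ell|\le s$. The other digits contribute nothing. ∎

*Theorem 5.3:* If $d\le k/\lambda$ and $h\ge2^{17}$, then $C(\mathcal A)=\Omega\left(\frac d\epsilon h^{3/2}\min\{h,L\}^{1/2}\right)$.

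*Proof:* We may assume that $C(\mathcal A)$ is finite. It is positive by Theorem 5.1. Set
$$H=\left\lfloor\frac{h+1}2\right\rfloor,\quad n=4^H,\quad d'=\left\lfloor\frac d2\right\rfloor,\quad M=\min\left\{\frac L2,\frac H{2^{15}}\right\},\quad r=\left\lfloor\frac M\epsilon\right\rfloor .$$
Then $M\ge2$, so $1\le M/2\le\epsilon r\le M$. Also,
$$P:=nd'r\le\frac{4k}{d\lambda}\cdot\frac d2\cdot\frac\lambda2=k .$$

**The input.** Choose $d'$ disjoint pairs of distinct values $(u_j,w_j)$, and independent uniform bits $X_{j,y}$ for $1\le j\le d'$ and $0\le y<n$. The first $P$ entries of $S(X)$ form $n$ cells, each made of $d'$ runs of length $r$. Run $j$ of cell $y$ consists of $u_j$ if $X_{j,y}=1$, and of $w_j$ otherwise.

The next $P$ entries repeat this pattern with every $u_j$ and $w_j$ interchanged. The rest of the series is a fixed constant. Flipping one bit thus takes $r$ swaps, each at distance $P\le k$.

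Let $t_y$ be the last timestamp of cell $y$, and let $R=\mathcal A(S(X))$. Define
$$z^j_y(X,R)=N_{u_j}(t_y)-Y_{u_j}(t_y),$$
with $N$ computed from $S(X)$ and $Y$ from $R$. These numbers are nonnegative and satisfy $\sum_jz^j_y\le B(t_y)$. By Lemma 2.3, some $j$ has
$$\mathbb E\Big[\frac1n\sum_yz^j_y(X,R)\Big]\le\frac{C(\mathcal A)}{d'} .$$
Fix this $j$ and write $z=z^j(X,R)$. Let $x$ be a uniform index independent of $(X,R)$, and put
$$s=\frac{256\,C(\mathcal A)}{d'H},\qquad\theta=\frac{Hr}{32(s+r)},\qquad\beta=e^{-\theta^2/(2H)} .$$
We estimate the probability of the event
$$\mathcal E=\{X_{j,x}=0\ \text{ and }\ F(x,z+ra_x)\ge\theta\}$$
in two ways.

**Small backlog makes $\mathcal E$ likely.** Consider three bad events.

- More than $H/8$ levels have $|U_\ell(x,z)|>s$. By part 1) of Lemma 5.2, the expected number of such levels is at most $H/64$, so this has probability at most $1/8$.
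- Fewer than $3H/16$ digits of $x$ equal 2. By Hoeffding's inequality, this has probability at most $e^{-H/128}\le1/16$.
- $F(x,z)\le-\theta$. By part 2), this has probability at most $\beta$.

If none occurs, at least $H/16$ levels are counted in part 3), and so $F(x,z+ra_x)\ge-\theta+2\theta=\theta$. Since $\Pr[X_{j,x}=0]=1/2$,
$$\Pr[\mathcal E]\ge\tfrac5{16}-\beta.\tag{7}$$

**Privacy makes $\mathcal E$ unlikely.** Fix $(X,x)$ with $X_{j,x}=0$, and let $X^+$ be $X$ with that bit set to 1. For every output $R$,
$$z^j(X,R)+ra_x=z^j(X^+,R).$$
Apply (1) to the inputs $S(X)$ and $S(X^+)$ and the event $\{R:F(x,z^j(X^+,R))\ge\theta\}$. Then average over $(X,x)$. The map $(X,x)\mapsto(X^+,x)$ is injective on $\{X_{j,x}=0\}$ and preserves probabilities, so
$$\Pr[\mathcal E]\le e^{\epsilon r}\Pr[F(x,z)\ge\theta]+e^{\epsilon r-L}\le e^{\epsilon r}\beta+e^{-2}.\tag{8}$$
The last step uses part 2) of Lemma 5.2 and $\epsilon r\le L/2$.

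**Combining the estimates.** By (7) and (8), $2e^{\epsilon r}\beta\ge\frac5{16}-e^{-2}$, so $\beta\ge e^{-\epsilon r-3}\ge e^{-4\epsilon r}$. Substituting the definition of $\beta$ gives
$$(s+r)^2\ge\frac{Hr}{2^{13}\epsilon}.$$
Since $\epsilon r\le2^{-15}H$, we have $r\le\frac12\sqrt{Hr/(2^{13}\epsilon)}$. Hence $s\ge\sqrt{Hr/(2^{15}\epsilon)}\ge2^{-8}\sqrt{HM}/\epsilon$, and
$$C(\mathcal A)=\frac{d'Hs}{256}\ge\frac{d'H^{3/2}M^{1/2}}{2^{16}\epsilon}.$$
The claim follows from $d'\ge d/3$, $H\ge h/3$ and $M=\Omega(\min\{h,L\})$. ∎

*Proof of Theorem 2.4, part 2):* For medium and large domains, the minimum in Theorem 5.1 equals $\Phi$. For small domains, it equals $dL/\epsilon$. This is already $\Omega(\Phi)$ if $h<2^{17}$, and otherwise Theorem 5.3 supplies the second term of $\Phi$. The statement about a single value is part 2) of Theorem 3.1. ∎

## VI. Related Work

**Temporal Perturbation.** TLDP, its cost model and the Threshold mechanism are due to Ye et al. [1]. RanSwitch and StaSwitch [2] permute entries in both directions and state their $\delta$ for single outputs. Once shifted by $k-1$ timestamps so that nothing is released early, they are oblivious in our sense. Theorem 3.1 shows that no choice of switching probabilities can give a cost sublinear in the window under (2). Goldberg, Fanti and Shah [7] use random delays to hide batched tasks under a one-sided relaxation of differential privacy. We are not aware of an earlier determination of how TLDP delay depends on the domain size.

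**Private Counting.** The binary tree counter is due to Dwork et al. [3] and Chan, Shi and Song [4]. Using one tree per frame parallels the ordered hierarchical mechanism of Blowfish privacy [8]. Chan, Chung, Maggs and Shi [9] drive a buffer with private prefix sums to hide memory accesses, and our queue borrows that idea.

Bairaktari, Dahl and Larsen [5] and Harrison and Leeman [6] proved that tree counters are optimal. The expression $h^{3/2}\min\{h,L\}^{1/2}/\epsilon$ has the same form as the optimal maximum error in [6], whose method Section V-B adapts.

**Bounded Noise.** Bounded and one-sided noise were studied in [10]–[12]. The weight in our sampler is a truncated variant of the $\ell_\infty$ density used by Steinke and Ullman [13].

## VII. Conclusion

For $0<\epsilon\le1$ and $0<\delta\le e^{-4}\epsilon$, we determined the optimal delay cost of lossless $(\epsilon,\delta)$-TLDP release up to constant factors, for every window length and domain size. One online mechanism attains the optimal order of both the mean and the maximum delay. On a fixed finite domain, with fixed $\epsilon$ and inverse-polynomial $\delta$, reading the values lowers the mean delay from $\Omega(k\log k)$ to $\Theta(\log^2k)$. Finding practical constants, and the optimal cost for large $\epsilon$, is left for future work.

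## References

[1] Q. Ye, H. Hu, N. Li, X. Meng, H. Zheng, and H. Yan, "Beyond value perturbation: Local differential privacy in the temporal setting," in *INFOCOM*, 2021.

[2] Q. Ye, H. Hu, K. Huang, M. H. Au, and Q. Xue, "Stateful switch: Optimized time series release with local differential privacy," in *INFOCOM*, 2023. arXiv:2212.08792.

[3] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[4] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM TISSEC*, vol. 14, no. 3, 2011.

[5] K. Bairaktari, M. E. Dahl, and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

[6] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650, 2026.

[7] A. Goldberg, G. Fanti, and N. B. Shah, "Batching of tasks by users of pseudonymous forums: Anonymity compromise and protection," arXiv:2211.12686, 2022.

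[8] X. He, A. Machanavajjhala, and B. Ding, "Blowfish privacy: Tuning privacy-utility trade-offs using policies," in *SIGMOD*, 2014.

[9] T.-H. H. Chan, K.-M. Chung, B. M. Maggs, and E. Shi, "Foundations of differentially oblivious algorithms," in *SODA*, 2019.

[10] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *AISTATS*, 2020.

[11] B. M. Case, J. Honaker, and M. Movahedi, "The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy," arXiv:2110.08177, 2021.

[12] Y. Dagan and G. Kur, "A bounded-noise mechanism for differential privacy," in *COLT*, 2022.

[13] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *Journal of Privacy and Confidentiality*, vol. 7, no. 2, 2016.
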